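# Local Dependency Levels and Ergodicity: the Critical Constant 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Local Dependency Level of a word is built on the $\chi^2$-divergence $\Delta_2$ between the joint law of the two letters surrounding the word and the product of their marginals. This divergence vanishes for all long words precisely when the source is a Markov chain of finite order. We ask how small it must be, when it does not vanish, to make a stationary source ergodic. If all words have positive probability and $\Delta_2\le 1/(4\eta^2)$ for all words of large length $\eta$, the source is weakly mixing. For every $c>1/4$ we construct a non-ergodic source on two letters with $\Delta_2\le c/\eta^2$ for all long words. The same constant decides whether such bounds make word frequencies converge uniformly over Markov chains of unbounded order.

## 1 Introduction

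Let $\mathbb X=\{X_t\}_{t\in\mathbb Z}$ be a stationary process with values in $E=\{1,\dots,m\}$. It is a Markov chain of order at most $\kappa$ if and only if, for every word $\alpha$ of length $\eta\ge\kappa$, the letters $X_0$ and $X_{\eta+1}$ are independent given $X_1^\eta=\alpha$.

Tests of this independence go back to T.W. Anderson and L.A. Goodman [2], among others. Consistent estimation of $\kappa$ was studied by I. Csiszár and P. Shields [10] and R. van Handel [19]. A.R. Baigorri, C.R. Gonçalves and P.A.A. Resende [3] measure the dependence across $\alpha$ by a $\chi^2$-divergence $\Delta_2(\alpha)$, whose rescaled empirical version is their *Local Dependency Level*. Their estimator detects whether these divergences vanish, and their limit theorems use the ergodicity of a positive chain of finite order.

This suggests a question about the size of the divergences. *If the order is unbounded, how fast must $\Delta_2(\alpha)$ decrease with the length of $\alpha$ for ergodicity to survive?* Pólya's urn has $\Delta_2(\alpha)=(\eta+3)^{-2}$ and is not ergodic, so tending to zero is not enough.

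The classical criteria for chains of infinite order, such as those of H. Berbee [4] and of A. Johansson and A. Öberg [14], assume a modulus of continuity for the law of a letter given the infinite past. The counterexamples of M. Bramson and S. Kalikow [7] and of N. Berger, C. Hoffman and V. Sidoravicius [5] concern that kind of hypothesis. Closer to ours is the work of R. Peyre [17], who bounds the maximal correlation of two families of variables by the operator norm of a matrix of conditional pairwise correlations. For correlations $\sqrt c/(\eta+1)$ this is a Hilbert matrix of norm $\pi\sqrt c$, so that approach stops at $c=1/\pi^2$.

For Gaussian processes the corresponding quantities are the partial autocorrelations, or Verblunsky coefficients, and the atoms of the spectral measure can be computed from them; see B. Simon [18] and N.H. Bingham [6]. The Gaussian formulas suggest the constant $1/4$. They prove neither direction for a finite alphabet. In particular, a counterexample must obey the bound at every word, however unlikely, and Gaussian approximation says nothing about unlikely words.

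In this paper we prove that the critical constant is $1/4$ on every alphabet with at least two letters, and that the critical value belongs to the ergodic side. The positive half is a short argument in the spirit of the local-to-global theorems of T. Kaufman and I. Oppenheim [15] and V.L. Alev and L.C. Lau [1]. Most of the work is in the counterexample.

Section 2 contains the definitions and two known tools. Section 3 states the main theorem, proves its positive half, and draws consequences for chains of finite order. Section 4 constructs the binary process.

## 2 The $\chi^2$-divergence and Maximal Correlation

### 2.1 Definitions and Notations

Write $\Pi(\alpha)=P(X_1^\eta=\alpha)$. The process is *positive* if $\Pi(\alpha)>0$ for every word.

**Definition 2.1.** If $\Pi(\alpha)>0$, let $P_\alpha(i,j)=\Pi(i\alpha j)/\Pi(\alpha)$, with marginals $P^-_\alpha(i)$ and $P^+_\alpha(j)$. Put
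$$\Delta_2(\alpha)=\sum_{i,j}\frac{\big(P_\alpha(i,j)-P^-_\alpha(i)P^+_\alpha(j)\big)^2}{P^-_\alpha(i)P^+_\alpha(j)},\qquad 0/0=0.$$
Let $\rho(\alpha)$ be the largest correlation under $P_\alpha$ between a function of $i$ and a function of $j$, or $0$ if a marginal is degenerate. Finally,
$$\rho_\eta=\max_{|\alpha|=\eta}\rho(\alpha),\qquad v_n=\prod_{\eta=0}^{n-1}\frac{1-\rho_\eta}{1+\rho_\eta},\qquad v_0=1.\quad\blacklozenge$$

The divergence is the sum of the squared canonical correlations of $P_\alpha$. Hence
$$\rho(\alpha)^2\le\Delta_2(\alpha),\quad\text{with equality if } m=2. \tag{1}$$
A positive process has $\rho_\eta<1$ for all $\eta$. For an ergodic process, the statistic of [3] satisfies $\frac{2\log\log n}{n}\widehat{LDL}_n(\alpha)\to\Delta_2(\alpha)$ almost surely.

### 2.2 Two Known Results

**Theorem 2.1** (A. Inoue [13]). Let a purely nondeterministic stationary sequence have spectral density $|D(e^{i\omega})|^2$ with respect to $d\omega/2\pi$, where $D$ is outer and $D(0)>0$. Write $D(z)=\sum c_nz^n$ and $-1/D(z)=\sum a_nz^n$. Suppose that, for some $0<d<1/2$ and $l>0$,
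$$c_n\sim l\,n^{d-1},\qquad a_n\sim\frac{d\sin\pi d}{\pi l}\,n^{-d-1}.$$
Then the partial autocorrelation at lag $n$ is asymptotic to $d/n$. $\blacklozenge$

Inequalities and absolute values of vectors and matrices are understood entrywise. A *Stieltjes matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries. Its inverse is nonnegative, and its principal submatrices and Schur complements are again Stieltjes matrices.

For a smooth function $f$ on a compact box, let $\operatorname{Lip}f$ be the vector $(\sup|\partial_sf|)_s$. A Stieltjes matrix $A$ *controls* a law $\nu\propto e^{-U}dx$ on the box if everywhere
$$\partial_{ss}U\ge A_{ss},\qquad|\partial_{st}U|\le-A_{st}\quad(s\ne t).$$
The next lemma is a form of the estimates of R.L. Dobrushin [11] and H. Föllmer [12]. We include its proof.

**Lemma 2.2.** If $A$ controls $\nu$ and $\nu'\propto e^{-H}\nu$, then both $|\nu'(f)-\nu(f)|$ and $|\operatorname{Cov}_\nu(f,H)|$ are at most $(\operatorname{Lip}f)^TA^{-1}\operatorname{Lip}H$. $\blacklozenge$

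***Proof:*** On an interval, let $p\propto e^{-u}$ and $\tilde p\propto e^{-u-w}$, with $u''\ge a>0$ and $|w'|\le b$. The ratio $p(x-b/a)/\tilde p(x)$ is nondecreasing, and $p(x+b/a)/\tilde p(x)$ is nonincreasing. So the quantile functions of $p$ and $\tilde p$ differ by at most $b/a$.

Couple the single-site Gibbs samplers of $\nu$ and $\nu'$ by updating the same site with the same quantile. A stationary law of the pair exists by compactness, and it is a coupling $(x,x')$ of $\nu$ and $\nu'$. The vector $z_s=\mathbb E|x_s-x'_s|$ satisfies
$$A_{ss}z_s\le(\operatorname{Lip}H)_s+\sum_{t\neq s}|A_{st}|z_t.$$
Thus $z\le A^{-1}\operatorname{Lip}H$, which gives the first bound. For the second, replace $H$ by $\tau H$, divide by $\tau$, and let $\tau\to0$. $\checkmark$

## 3 Dependency Levels and Ergodicity

Fix a real or complex $f\in L^2$. Let $f_{[s,t]}=\mathbb E(f\mid X_s^t)$, with $f_{[s,s-1]}=\mathbb Ef$, and put
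$$U[s,t]=\|f_{[s,t]}-f_{[s,t-1]}\|^2,\qquad W[s,t]=\|f_{[s,t]}-f_{[s+1,t]}\|^2 .$$

**Lemma 3.1.** If $t=s+\eta+1$ with $\eta\ge0$, then
$$U[s,t]+W[s,t]\ \ge\ \frac{1-\rho_\eta}{1+\rho_\eta}\,\big(U[s+1,t]+W[s,t-1]\big).\quad\blacklozenge$$

***Proof:*** Subtract $f_{[s+1,t-1]}$ from $f_{[s,t-1]}$, $f_{[s+1,t]}$ and $f_{[s,t]}$, and call the results $\varphi$, $\psi$ and $g$. Let
$$S=\|\varphi\|^2+\|\psi\|^2=W[s,t-1]+U[s+1,t].$$
Given the middle word, $\varphi$ and $\psi$ are centred functions of $X_s$ and of $X_t$. Hence $|\langle\varphi,\psi\rangle|\le\rho_\eta\|\varphi\|\|\psi\|$. Both are orthogonal projections of $g$, so
$$S=\langle g,\varphi+\psi\rangle\le\|g\|\sqrt{(1+\rho_\eta)S}.$$
The claim follows because $U[s,t]+W[s,t]=2\|g\|^2-S$. $\checkmark$

**Theorem 3.2.** If $\sum_nv_n=\infty$, then $\mathbb X$ is weakly mixing. In particular, for a positive process,
$$\boxed{\ \max_{|\alpha|=\eta}\Delta_2(\alpha)\le\frac1{4\eta^2}\ \text{ for all large }\eta\quad\Longrightarrow\quad\mathbb X\text{ is ergodic.}\ }\tag{2}$$
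For every $c>1/4$ and every $m\ge2$ there is a positive stationary process on $m$ letters such that
$$\boxed{\ \max_{|\alpha|=\eta}\Delta_2(\alpha)\le\frac c{\eta^2}\ \text{ for all large }\eta,\quad\text{and }\mathbb X\text{ is not ergodic.}\ }\quad\blacklozenge\tag{3}$$

***Proof:*** The two assertions are treated separately.

***Case I:*** *the criterion.* Let $f$ be an eigenfunction of the shift. Then $\|f_{[s,t]}\|$ depends only on $t-s$, so $U[s,s+\eta]$ and $W[s,s+\eta]$ have a common value $e_\eta$. Martingale convergence gives $\sum_\eta e_\eta=\operatorname{Var}f$.

Since $\sum v_n=\infty$, all $v_n$ are positive. Lemma 3.1 says that $e_\eta/v_\eta$ is nondecreasing. If one $e_\eta$ were positive, their sum would therefore be infinite. So $f$ is constant, and $\mathbb X$ is weakly mixing.

Under the hypothesis of (2), inequality (1) gives $v_{\eta+1}/v_\eta\ge(2\eta-1)/(2\eta+1)$ for large $\eta$. Hence $v_n$ is at least a positive multiple of $1/n$, and the series diverges.

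***Case II:*** *the counterexample.* For $m=2$ this is Theorem 4.6 below, together with (1). For $m>2$, replace each occurrence of one of the two letters by an independent uniform choice among $m-1$ letters. This splits a row and a column of each table $P_\alpha$ into equal parts, which leaves $\Delta_2$ unchanged. The new process is positive and has the binary process as a factor. $\checkmark$

Case I does not use the finiteness of $E$. For real-valued processes the criterion is exact for every sequence $\rho_\eta\in[0,1)$: the unit-variance Gaussian process with these partial autocorrelations has a spectral atom of mass $1/\sum v_n$ at frequency zero [18].

### 3.1 Chains of Finite Order and the Global Level

Lemma 3.1 also gives a quantitative statement.

**Theorem 3.3.** Suppose $v_{n-1}>0$, and let $g_t$ be a real function of $X_t^{t+k-1}$ for $1\le t\le n-k+1$. Then
$$\operatorname{Var}\Big(\sum_tg_t\Big)\le\frac{v_0+\dots+v_{k-1}}{v_{n-1}}\sum_t\operatorname{Var}g_t.\quad\blacklozenge$$

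***Proof:*** Take $f=\sum g_t$. For $0\le\eta<n$ put
$$S_\eta=\sum_{s=1}^{n-\eta}(U+W)[s,s+\eta],\qquad o_\eta=U[1,1+\eta]+W[n-\eta,n].$$
Then $\sum o_\eta=2\operatorname{Var}f$ and $S_{n-1}=o_{n-1}$. Summing Lemma 3.1 gives $S_\eta/v_\eta\le o_\eta/v_\eta+S_{\eta+1}/v_{\eta+1}$. Hence $S_\eta\le2(v_\eta/v_{n-1})\operatorname{Var}f$.

Expand each window once from the left and once from the right. This gives
$$\sum_t\operatorname{Var}f_{[t,t+k-1]}\le\tfrac12\sum_{\eta<k}S_\eta .$$
Now apply the Cauchy–Schwarz inequality to $\operatorname{Var}f=\sum_t\operatorname{Cov}(f_{[t,t+k-1]},g_t)$. $\checkmark$

For a positive process with $\Delta_2\le c/\eta^2$ on long words, every word count thus has variance $O(n^{1+2\sqrt c})$. For a positive chain of order $\kappa\geq 1$ and a function $g$ of $\kappa$ consecutive letters, the asymptotic variance in the law of the iterated logarithm used in [3] is at most $(v_0+\dots+v_{\kappa-1})\operatorname{Var}g/v_\kappa$.

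**Corollary 3.4.** Given numbers $\varrho_\eta<1$, let $\mathcal C$ be the class of positive stationary Markov chains on $E$, of all finite orders, with $\rho_\eta\le\varrho_\eta$ for all $\eta$. If $\varrho_\eta^2\le1/(4\eta^2)$ for large $\eta$, the empirical frequency of each word converges to its probability in $L^2$, uniformly over $\mathcal C$. This statement is false if $1/4$ is replaced by any larger constant. $\blacklozenge$

***Proof:*** The stationary laws with $\rho_\eta\le\varrho_\eta$ for all $\eta$ form a weakly compact set. By Case I they are all ergodic. The variance of the frequency of a word over $2^k$ positions is continuous in the law and decreases to zero in $k$. By Dini's theorem the convergence is uniform. Other sample sizes follow by cutting the sample into blocks.

For the converse, take the process (3) and let $\varrho_\eta$ be its own $\rho_\eta$. For each $\kappa$, the chain of order at most $\kappa$ with the same law of $\kappa+1$ consecutive letters lies in $\mathcal C$. Uniform convergence over these chains would make the process ergodic. $\checkmark$

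The maximum over words in (2) cannot be replaced by the average $\sum_\alpha\Pi(\alpha)\Delta_2(\alpha)$, which underlies the Global Dependency Level of [3]. For a mixture of two different nondegenerate coins, $\Delta_2(\alpha)$ is at most a constant times the posterior variance of the bias. The average is therefore exponentially small, although the process is not ergodic.

## 4 A Non-ergodic Binary Process

The letters will be coin tosses whose biases follow a hidden field with a random mean $\theta$. If the field stays in a small interval, every letter of every word carries nearly the same information about it. If the field also has long memory, $\theta$ is learned slowly, and little correlation passes across a word.

To obtain both properties, we generate a Gaussian field one scale at a time and confine it at each scale. We use a lattice version of the half-plane representation of the fractional Laplacian [9].

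Fix $d\in(1/4,1/2)$ and $\varepsilon\in(0,1)$, and put
$$\delta=\tfrac12-d,\qquad\beta=\delta/5,\qquad\lambda=1+\varepsilon.$$
The constants $C$ and $c_1$ are positive, depend only on $d$, and may change from line to line. The remaining parameters are chosen in this order:

- $R$ is large in terms of $d$ and $\varepsilon$ only;
- the word length $\eta\ge1$ is arbitrary;
- $K=2^J>\eta$;
- $N$ is large in terms of $R$ and $K$.

We write $\ell_j=R2^j$, and $|s-t|$ for the distance in $\mathbb Z_N$.

### 4.1 The Gaussian Field

With $(a)_k$ denoting the rising factorial, let
$$r_k=\frac{2(d)_k}{(1-d)_k}\asymp k^{2d-1},\qquad\mu_k=\frac{(2k-1)(1-d)_{k-1}}{(d)_k}\asymp k^{1-2d},\qquad k\ge1.$$
Lagrange's continued fraction for the binomial function [16], after an equivalence transformation, reads
$$\Big(1+\frac1x\Big)^d=1+\cfrac1{\mu_1x+\cfrac1{r_1+\cfrac1{\mu_2x+\cfrac1{r_2+\cdots}}}},\qquad x>0. \tag{4}$$

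Consider variables $y_{t,k}$ for $t\in\mathbb Z_N$ and $1\le k\le K$, with the top row collapsed to a single variable $y_{t,K}=\theta$. Give them the density proportional to $e^{-\mathcal E/2}$, where
$$\mathcal E=\theta^2+\sum_t\sum_{k<K}\Big(R\mu_k(y_{t+1,k}-y_{t,k})^2+r_k^{-1}(y_{t,k+1}-y_{t,k})^2\Big).$$
Row $2^j$ is called *layer $j$*, its sites are written $(j,t)$, and the field on it is $Y^j$. Thus $Y^J=\theta$, which is standard normal and independent of the differences $y_{t,k}-\theta$.

The precision matrix $Q$ of $(Y^0,\dots,Y^J)$ is a Stieltjes matrix. It is block tridiagonal because each row separates the network. Call its diagonal blocks $Q_j$, and its $(j,j+1)$ blocks $-B_j$, so that $B_j\ge0$. Given the higher layers, $Y^j$ has law $\mathcal N(P_jY^{j+1},\Sigma_j)$, where
$$\Sigma_0^{-1}=Q_0,\qquad\Sigma_{j+1}^{-1}=Q_{j+1}-B_j^T\Sigma_jB_j,\qquad P_j=\Sigma_jB_j. \tag{5}$$
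The matrix $P_j$ is stochastic, since constants are harmonic below the top row. Also $\Sigma_J=1$.

Let $G_j$ be the covariance of $(Y^0,\dots,Y^j)$ given $Y^{j+1}$. Let $I=\{1,\dots,\eta\}$, viewed in layer $0$. We write $1_I$ both for its indicator vector and for the corresponding diagonal matrix, and we put
$$G^1=(Q+1_I)^{-1},\qquad G^\lambda=(Q+\lambda1_I)^{-1}.$$
When both sites lie in layer $0$, we omit the layer index.

**Lemma 4.1.** For $j<J$:

(a) $\Sigma_j(t,t)\le\ell_j^{-4\beta}$. All entries of $G_j$ are at most $1$, and all entries of $G^\lambda$ are at most $2$.

(b) The entry of $G_j$ between any two sites in columns $s$ and $t$ is at most $\ell_j^2e^{-|s-t|/\ell_j}$.

(c) If $h$ is a column of $G^1$ or $G^\lambda$, then $h(j,t)\le(\ell_j+|t-i|)^C\,h(0,i)$ for all $t,i$. $\blacklozenge$

***Proof:*** (a) Put $k=2^j$ and $x=R(2-2\cos\omega)$. Consider the ladder with series resistances $r_i$ and conductances $\mu_ix$ to the ground, with node $2k$ grounded. The eigenvalue of $\Sigma_j$ at frequency $\omega$ is the resistance from node $k$ to the ground.

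An infinite ladder with unit resistances and conductances $x$ has resistance $Z$ with $xZ(1+Z)=1$, so $Z\le x^{-1/2}$. Delete the nodes below $k$ and use Rayleigh monotonicity. The eigenvalue is then at most
$$Ck^{2d-1}\min(k,x^{-1/2})\le Ck^{-\delta}x^{-(1-\delta)/2}.$$
The left side is continuous in $\omega$, and the integral of the right side is at most $C\ell_j^{-\delta}$. For large $R$ and $N$ this gives the first claim. Since the $P_j$ are stochastic, the standard deviation of any $Y^j_t-\theta$ is at most $\sum_i\ell_i^{-2\beta}\le1$. This gives the other two claims.

(b) Consider the continuous-time walk on the network in which each vertex of row $k$ has mass $\mu_k$. Below the top row its two coordinates are independent. The horizontal one jumps at rate $R$ in each direction. The vertical one is a birth and death chain whose rates lie between $c_1$ and $C$.

The mean time to reach row $L$ from below is at most
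$$\sum_{k<L}r_k(\mu_1+\dots+\mu_k)\le CL^2. \tag{6}$$
By the Markov property, the time to reach row $2^{j+1}$ exceeds $u$ with probability at most $2e^{-c_1u/4^j}$. An entry of $G_j$ is an expected occupation time before that moment, divided by a mass. An exponential moment bound for the horizontal walk shows that it is at most
$$C\int_0^\infty\exp\Big(-\frac{c_1u}{4^j}-\frac{|s-t|}{\ell_j}+\frac{2Ru}{\ell_j^2}\Big)du\le\ell_j^2e^{-|s-t|/\ell_j}.$$

(c) The function $h$ is the restriction of a nonnegative superharmonic function for the walk whose Green function is $G^\lambda$. That walk is killed at $\theta$, and at rate $\lambda/\mu_1$ on $I$. It therefore suffices to bound from below the probability of reaching $z=(j,t)$ from $(0,i)$. Let $L=\lceil\ell_j+|t-i|\rceil^2$.

Suppose first that $L<K$. Require the vertical chain to leave row $1$ before an independent clock of rate $2/\mu_1$ rings, to reach row $L$ before returning, and then to reach row $2^j$ before row $L+1$. By the gambler's ruin formula this has probability at least $c_1L^{-2}$.

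Let $T$ be the time at which this is completed. At least $L-1$ jumps are made, and (6) applies to row $L+1$. So we may also require $c_1L\le T\le L^5$, at the cost of a constant factor. Since $RT\ge L\ge|t-i|^2$, the horizontal walk is then at $t$ with probability at least $c_1(RT)^{-1/2}\ge c_1L^{-3}$. The hitting probability is at least $c_1L^{-5}$.

Suppose now that $L\ge K$. From both $(0,i)$ and $z$, the walk reaches $\theta$ with probability at least $c_1/K$. By symmetry of the Green function,
$$P_\theta(\text{hit }z)=P_z(\text{hit }\theta)\,G^\lambda(\theta,\theta)/G^\lambda(z,z).$$
Testing $Q+\lambda1_I$ on the constant vector gives $G^\lambda(\theta,\theta)\ge1/(1+\lambda\eta)$. Also $G^\lambda(z,z)\le2$. So the hitting probability is at least $c_1K^{-3}\ge c_1L^{-3}$. $\checkmark$

**Lemma 4.2.** Define $q\in(0,1)$ by $R=q/(1-q)^2$. The limit $\gamma_\eta=\lim_K\lim_NG^1(0,\eta+1)$ exists, and
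$$\gamma_\eta\sim q^{-d}\,\frac{1-d}{\eta}.\quad\blacklozenge$$

***Proof:*** Let $Z_t=Y^0_t-\theta+\xi_t$, where the $\xi_t$ are independent standard normal variables. Then $G^1(0,\eta+1)$ is the covariance of $\theta+Z_0$ and $\theta+Z_{\eta+1}$ given $\theta+Z_t$, $t\in I$.

As $N\to\infty$, the spectral density of $Z$ becomes the convergent of (4) ending at $r_{K-1}$, evaluated at $x=R(2-2\cos\omega)$. These convergents increase with $K$ to
$$(1+1/x)^d=|D(e^{i\omega})|^2,\qquad D(z)=q^{-d/2}\Big(\frac{1-qz}{1-z}\Big)^d.$$
So the limit exists, and we compute it for the limiting process.

Let $\pi_\eta$ be the partial autocorrelation of $Z$ across $\eta$ values. Let $s_\eta^2$ be its prediction variance from $\eta$ values, so that $s_\eta^2\to D(0)^2=q^{-d}$. The factor $(1-qz)^d$ is analytic and nonzero near the closed unit disc. Hence Theorem 2.1 applies with $l=q^{-d/2}(1-q)^d/\Gamma(d)$, and $\pi_\eta\sim d/\eta$.

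If we condition also on $\theta$, the Durbin–Levinson recursion shows that it enters both conditional means with the coefficient $u_\eta=\prod_{k<\eta}(1-\pi_k)$. Its posterior precision is $1+\sum_{k<\eta}u_k^2/s_k^2$. Therefore
$$\gamma_\eta=s_\eta^2\pi_\eta+\frac{u_\eta^2}{1+\sum_{k<\eta}u_k^2/s_k^2}.$$
The sequence $u_\eta^2$ is regularly varying with index $-2d$. By Karamata's theorem, the second term is asymptotic to $q^{-d}(1-2d)/\eta$. $\checkmark$

### 4.2 The Confined Field

Choose $\theta_0\in(0,1/2]$, depending only on $\varepsilon$, with $\cosh^2(2\lambda\theta_0)\le\lambda$. Put
$$M_j=\theta_0+\sum_{j\le i<J}\ell_i^{-\beta}.$$
For large $R$, all $M_j\le2\theta_0\le1$.

**Definition 4.1.** Let $V^J=\theta$ be standard normal, conditioned on $[-\theta_0,\theta_0]$. Given the higher layers, with $V^{j+1}=y$, let $V^j$ have the law
$$\nu_j^y=\mathcal N(P_jy,\Sigma_j)\ \text{ conditioned on }[-M_j,M_j]^N.$$
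Given all the layers, let the letters $X_t=\pm1$ be independent, with means $\tanh(\lambda V^0_t)$. $\blacklozenge$

**Lemma 4.3.** If $|y|\le M_{j+1}$, the mean and covariance of $\nu_j^y$ differ from $P_jy$ and $\Sigma_j$ by at most $e^{-\ell_j^\beta}$ in each entry. $\blacklozenge$

***Proof:*** Drop the index $j$, and condition on $[-M,M]^N$ for a variable $M\ge M_j$. By Prékopa's theorem, the density $p_t$ of the coordinate $x_t$ is a normal density of variance $\sigma^2\le\ell^{-4\beta}$ times a log-concave function. Its variance is therefore at most $\sigma^2$, and each tail at distance $u$ from its mean is at most $e^{-u^2/2\sigma^2}$ [8]. Being unimodal, it has a mode within $\sqrt3\,\sigma$ of its mean.

Let $e(M)=\max_t|\mathbb Ex_t-(Py)_t|$, and suppose $e(M)\le\ell^{-\beta}/2$. Since $|Py|\le M_{j+1}$, both walls lie at distance at least $\ell^{-\beta}/2$ from the mean. So $p_t$ decreases towards each wall over the last $\ell^{-\beta}/4$, and
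$$p_t(\pm M)\le\zeta:=4\ell^\beta\exp(-\ell^{2\beta}/32).$$

Integration by parts gives
$$\big|\mathbb E\big[\varphi\cdot(\Sigma^{-1}(x-Py))_t\big]-\mathbb E\,\partial_t\varphi\big|\le2\zeta\sup|\varphi|. \tag{7}$$
The row sums of $\Sigma$ are at most $C\ell^3$, by Lemma 4.1(b). Taking $\varphi=1$, we obtain $e(M)\le C\ell^3\zeta<\ell^{-\beta}/2$. The function $e$ is continuous and vanishes at infinity, so this bound holds for every $M\ge M_j$.

Finally take $M=M_j$ and $\varphi=x_s-\mathbb Ex_s$ in (7). The covariance differs from $\Sigma$ by at most $C\ell^3\zeta$. For large $R$ this is at most $e^{-\ell^\beta}$. $\checkmark$

### 4.3 Conditioning on a Word

The errors in Lemma 4.3 are small, but they occur at every site, and their total effect would be unbounded. We shall show that they cancel far from the observed word. The following matrices will bound what remains. For $j<J$ put
$$D_j=\Sigma_jP_{j-1}^T\cdots P_0^T1_I,\quad\text{so that}\quad D_j(s)=\sum_{i\in I}G_j\big((j,s),(0,i)\big),$$
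$$F_j(s,t)=\min\big\{e^{-\ell_j^\beta},\ 2\Sigma_j(s,t),\ 10D_j(s)+10D_j(t)\big\}.$$
Let $F$ be block diagonal, equal to zero on layer $0$ and to $B_j^TF_jB_j$ on layer $j+1$. Define
$$A=Q+\lambda1_I-F.$$

**Lemma 4.4.** $A$ is a Stieltjes matrix, and $A^{-1}(0,\eta+1)\le G^1(0,\eta+1)$. $\blacklozenge$

***Proof:*** Let $i(s)$ be a point of $I$ nearest to $s$. By Lemma 4.1(b), $D_j(s)\le C\ell_j^3e^{-|s-i(s)|/\ell_j}$. Bound the minimum defining $F_j$ by the geometric mean of its three terms, with weights $\frac14,\frac12,\frac14$. Since $|t-i(t)|\ge|s-i(s)|-|s-t|$, we get
$$F_j(s,t)\le C\ell_j^2\exp\Big(-\frac{\ell_j^\beta}4-\frac{|s-i(s)|+|s-t|}{4\ell_j}\Big). \tag{8}$$

Let $e$ be the unit vector at site $\eta+1$ of layer $0$. Let $h=G^1e$, and let $g$ be any column of $G^\lambda$. We have $(Q+\lambda1_I)h\ge0$, and the diagonal of this matrix on layer $j$ is at most $C\ell_j$. Hence $B_jh(j+1,\cdot)\le C\ell_j\,h(j,\cdot)$. The same holds for $g$.

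Use Lemma 4.1(c) to compare $g(j,s)$ and $h(j,t)$ with their values at $(0,i(s))$. Together with (8), this gives
$$\langle g,Fh\rangle\le\sum_jC\ell_j^2\sum_{s,t}F_j(s,t)\,g(j,s)\,h(j,t)\le\Big(\sum_j\ell_j^Ce^{-\ell_j^\beta/4}\Big)\sum_{i\in I}g(0,i)\,h(0,i).$$
For large $R$ the factor in brackets is at most $\varepsilon$, whatever $\eta$, $K$ and $N$ are. By the resolvent identity,
$$G^\lambda Fh\le\varepsilon\,G^\lambda1_Ih=h-G^\lambda e.$$
Both $h$ and $G^\lambda e$ are strictly positive. So the nonnegative matrix $G^\lambda F$ has spectral radius less than one, and $A$ is positive definite. Iterating the inequality gives $A^{-1}e=\sum_k(G^\lambda F)^kG^\lambda e\le h$. $\checkmark$

**Lemma 4.5.** For every $\alpha\in\{-1,1\}^\eta$,
$$\big|\operatorname{Cov}(X_0,X_{\eta+1}\mid X_1^\eta=\alpha)\big|\le\lambda^2\,G^1(0,\eta+1).\quad\blacklozenge$$

***Proof:*** Let $H_j(x)=-\log P(X_1^\eta=\alpha\mid V^j=x)$. Given $\alpha$, the layers still form a Markov chain from top to bottom, with transition laws $\tilde\nu_j^y\propto e^{-H_j}\nu_j^y$. For $j=J$ we use the same notation for the laws of $\theta$, with no variable $y$.

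Write $b_j,S_j$ for the mean and covariance of $\nu_j^y$, and $\tilde b_j,\tilde S_j$ for those of $\tilde\nu_j^y$. The variable $y$ enters both densities only through the factor $e^{\langle x,B_jy\rangle}$ and the normalization. Hence
$$\nabla H_{j+1}=B_j^T(b_j-\tilde b_j),\qquad\nabla^2H_{j+1}=B_j^T(S_j-\tilde S_j)B_j. \tag{9}$$

*Step 1: the influence of the word is local.* Explicitly,
$$H_0(x)=\sum_{t\in I}\big(\log(2\cosh\lambda x_t)-\lambda\alpha_tx_t\big),$$
so $\operatorname{Lip}H_0\le4\cdot1_I$. The matrix $\Sigma_j^{-1}$ controls $\nu_j^y$. Lemma 2.2 and (9) therefore give $\operatorname{Lip}H_{j+1}\le P_j^T\operatorname{Lip}H_j$, and thus $\Sigma_j\operatorname{Lip}H_j\le4D_j$.

All coordinates are bounded by $1$. Applying Lemma 2.2 to $x_s$, $x_t$ and $x_sx_t$, we find
$$|\tilde S_j-S_j|(s,t)\le8D_j(s)+8D_j(t),\qquad|S_j|\le\Sigma_j. \tag{10}$$

*Step 2: control of the conditioned layers.* Define
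$$\Gamma_0^{-1}=Q_0+\lambda1_I,\qquad\Gamma_{j+1}^{-1}=Q_{j+1}-B_j^T(\Gamma_j+F_j)B_j.$$
These are the pivots in the block elimination of $A$, so they are Stieltjes matrices. We prove by induction that $\Gamma_j^{-1}$ controls $\tilde\nu_j^y$ for every admissible $y$.

For $j=0$ this holds because $\lambda^2/\cosh^2(\lambda x_t)\ge\lambda$ on the box.

Assume it for $j$. By (5) and (9), the Hessian of the negative log density at layer $j+1$ is
$$Q_{j+1}-B_j^T\big(\Sigma_j-S_j+\tilde S_j\big)B_j .$$
It is therefore enough to show that
$$|\Sigma_j-S_j+\tilde S_j|\le\Gamma_j+F_j. \tag{11}$$

The induction hypothesis and Lemma 2.2 give $|\tilde S_j|\le\Gamma_j$. Lemma 4.3 and (10) give $|\Sigma_j-S_j|\le\min(e^{-\ell_j^\beta},2\Sigma_j)$. This accounts for the first two terms in the definition of $F_j$.

For the third term, note that $\Gamma_j$ is the last diagonal block of the inverse of the restriction of $A$ to layers $0,\dots,j$. Removing $F$ decreases that inverse to $(G_j^{-1}+\lambda1_I)^{-1}$, which is at least $G_j-\lambda G_j1_IG_j$. Since $G_j\le1$,
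$$\Sigma_j(s,t)\le\Gamma_j(s,t)+2D_j(s).$$
Adding the first bound in (10) completes the proof of (11).

*Step 3: summation over the layers.* Let
$$f_j(x)=\mathbb E(X_0\mid V^j=x,\alpha),\qquad g_j(x)=\mathbb E(X_{\eta+1}\mid V^j=x,\alpha).$$
Then $\operatorname{Lip}f_0$ and $\operatorname{Lip}g_0$ are at most $\lambda$ times the unit vectors at $0$ and at $\eta+1$. Moreover $\nabla f_{j+1}(y)=B_j^T\operatorname{Cov}_{\tilde\nu_j^y}(x,f_j)$. By Step 2 and Lemma 2.2,
$$\operatorname{Lip}f_{j+1}\le B_j^T\Gamma_j\operatorname{Lip}f_j,$$
and likewise for $g_j$.

The letters are independent given $V^0$. The law of total covariance thus bounds the quantity in the lemma by
$$\sum_{j=0}^J(\operatorname{Lip}f_j)^T\Gamma_j\operatorname{Lip}g_j\le\lambda^2\Big(\sum_{j=0}^JT_j\Gamma_jT_j^T\Big)(0,\eta+1),$$
where $T_0$ is the identity and $T_j=\Gamma_0B_0\cdots\Gamma_{j-1}B_{j-1}$. By block elimination, the sum in brackets is the layer-$0$ block of $A^{-1}$. Lemma 4.4 finishes the proof. $\checkmark$

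**Theorem 4.6.** For every $a>1/2$ there is a positive stationary binary process which is not ergodic and satisfies $\limsup_\eta\eta\rho_\eta<a$. $\blacklozenge$

***Proof:*** Choose $d$ and $\varepsilon$ with $\lambda^3(1-d)<a$. Since $q\to1$ as $R\to\infty$, we may assume $\lambda^3q^{-d}(1-d)<a$.

The law in Definition 4.1 is invariant under rotations of $\mathbb Z_N$. Extend the letters periodically, and take subsequential weak limits, first as $N\to\infty$ and then as $K\to\infty$. The limit $\mathbb X$ is stationary. It is positive because the biases stay in a fixed compact subinterval of $(-1,1)$.

The conditional variance of a letter given any other letters is at least $\cosh^{-2}(2\lambda\theta_0)\ge1/\lambda$. Lemmas 4.5 and 4.2 therefore give
$$\rho_\eta\le\lambda^3\gamma_\eta\sim\frac{\lambda^3q^{-d}(1-d)}\eta .$$

It remains to exclude ergodicity. The $P_j$ are stochastic, so Lemmas 4.1(a) and 4.3 give, before passing to the limit,
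$$\|V^0_t-\theta\|_2\le2\sum_j\ell_j^{-2\beta}.$$
This tends to zero as $R\to\infty$, while the law of $\theta$ does not depend on $R$. For large $R$, uniformly in $K$ and $N$,
$$\operatorname{Cov}(\theta,X_t)=\mathbb E\big[\theta\tanh\lambda V^0_t\big]\ge c_0:=\tfrac12\,\mathbb E[\theta\tanh\lambda\theta]>0.$$
By the Cauchy–Schwarz inequality,
$$\operatorname{Var}\Big(\frac1n\sum_{t=1}^nX_t\Big)\ge\frac{c_0^2}{\theta_0^2}\qquad\text{for every }n.$$
This bound passes to the limit, so $\mathbb X$ is not ergodic. $\checkmark$

## 5 Conclusion

The tables used in tests of Markov order since Anderson and Goodman [2], and turned into an estimator in [3], also control the long-run behaviour of sources of infinite order. For a positive source, a bound $c/\eta^2$ on their divergences forces ergodicity exactly when $c\le1/4$, on every finite alphabet with at least two letters. The bound must hold word by word, since even exponential decay on average is not enough.

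We have determined the constant, but not every finer borderline. The criterion $\sum v_n=\infty$ is exact for each individual sequence $(\rho_\eta)$ among real-valued processes. We do not know whether this remains true on a fixed finite alphabet.
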